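\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of Path Length Bounds\\ for Gradient Descent and Flow Under Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gupta, Balakrishnan and Ramdas showed that the path length of gradient descent (GD) on a smooth convex function exceeds the distance between its endpoints by a factor of at most $2^{10d^2}$. The factor improves to $2^{4d\log d}$ for small step-sizes, and to $2^{2d\log d}$ for gradient flow (GF). We give a short, self-contained proof of all three statements at once. It rests on two facts: (a) the polygon through the GD iterates is self-contracted, so GD needs no geometric analysis of its own; (b) one Gaussian convolution inequality replaces the spherical geometry of earlier proofs. The resulting factor is at most $2\sqrt{\pi d}\,6^{d/2}$, for GF and for GD with every step-size $\eta\le 1/L$. We also shorten the proof of their $\mathcal O(\sqrt{\log\kappa})$ bound for quadratics.
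\end{abstract}

\section{Introduction}

Convergence arguments in machine learning often need to know how far an optimization algorithm travels, since a short path cannot leave the region where the objective is well behaved \citep{oymak}. \citet{gupta} studied this question for several classes of objectives. We take as their main theorem the bound that assumes only convexity (their Theorem~15), which has the most involved proof in their paper. Our purpose is to prove it simply, with no loss in the hypotheses or the constants.

For an objective $f:\Real^d\to\Real$, an initial point $x_0$ and a step-size $\eta>0$, the two dynamics and their path lengths are
\begin{align*}
\text{Gradient flow (GF):}&\quad \dot x_t=-\nabla f(x_t), & \zeta&:=\int_0^\infty\norm{\dot x_t}\,dt,\\
\text{Gradient descent (GD):}&\quad x_{k+1}=x_k-\eta\nabla f(x_k), & \zeta_\eta&:=\sum_{k=0}^\infty\norm{x_{k+1}-x_k}.
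\end{align*}
The \emph{GD polygon} is the curve that equals $x_k$ at time $k$ and is affine on each interval $[k,k+1]$. Its length is $\zeta_\eta$.

\subsection{Notation and Assumptions}

As in \citet{gupta}, $f$ is continuously differentiable and its set of minimizers $X^*$ is nonempty. We write $x_\infty$ for the limit of the trajectory, whose existence is part of what we prove. Norms are Euclidean and $r_+:=\max\{r,0\}$. Logarithms are natural, which makes a bound of $2^{2d\log d}$ stronger than it would be in base two.

\begin{definition}[Lipschitz gradients (LG)]
$f$ has $L$-Lipschitz gradients if $\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y}$ for all $x,y$. In that case $f(y)\le f(x)+\inner{\nabla f(x),y-x}+\frac L2\norm{y-x}^2$.
\end{definition}

\begin{definition}[Convexity and quasiconvexity]
$f$ is convex if $f(y)\ge f(x)+\inner{\nabla f(x),y-x}$ for all $x,y$. It is quasiconvex if $\inner{\nabla f(x),y-x}\le0$ whenever $f(y)\le f(x)$.
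\end{definition}

Table~\ref{table} compares our bounds with the original ones. It uses the constants
\[
K_1:=1,\qquad K_2:=2\pi,\qquad K_d:=2\sqrt{\pi d}\;6^{d/2}\quad(d\ge3).
\]

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|c|c|}
\hline
\bf Theorem & \bf Assumption & \bf \citet{gupta} & \bf This paper\\
\hline\hline
\ref{thm:main} & GF, quasiconvexity & $2^{2d\log d}$ & $K_d$\\ \hline
\ref{thm:main} & GD, convexity, LG, $\eta\le1/L$ & $2^{10d^2}$ & $K_d$\\ \hline
\ref{thm:main} & GD, convexity, LG, $\eta\le1/(2L\sqrt d)$ & $2^{4d\log d}$ & $K_d$\\ \hline
\ref{thm:quad} & GF, quadratic, condition number $\kappa$ & $1+2.5\sqrt{\log\kappa}$ & $1+0.5\sqrt{\log\kappa}$\\ \hline
\end{tabular}
\caption{Upper bounds on the path length divided by $\norm{x_0-x_\infty}$. Gupta et al.\ attribute the bound in the first row to \citet{manselli}.}
\label{table}
\end{table}

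\subsection{Prior Work}

\citet{manselli} bounded the length of GF curves by tracking the mean width of the part of the curve that remains to be traversed. Seen from the current point, this part lies in a cone whose vectors have nonnegative inner products. The metric property responsible for this was named self-contractedness by \citet{dls}, and \citet{dddl} extended the length bound to all self-contracted curves. Later accounts that start from the same cone include \citet[Section~2]{ohta}, \citet[Section~3]{ddd} and, for sequences, \citet[Appendix~C.12]{richtarik}. \citet{stepanov} treat arbitrary norms by a longer inductive argument.

The usual way to exploit the cone has three steps. One finds a central axis, using Santal\'o's theorem, a packing argument or Carath\'eodory's theorem. One then measures a spherical cap around the axis, or rounds the axis to a net. Finally, one checks that the motion of the curve is well correlated with the directions so obtained. \citet{gupta} do this twice, once for each range of step-sizes. The last step is delicate for GD because the iterates jump. Our proof has no axis, cap or net: Lemma~\ref{lem:cone} does the work of all three steps with one change of variables, and Lemma~\ref{lem:sc} removes the jumps.

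Several ingredients are borrowed. The averaging over directions is the mean width argument of Manselli and Pucci. Bounding the size of a convex set by convolving it with its reflection goes back to \citet{rogers}. \citet[Section~6.1]{hall} combine this idea with the decomposition of \citet{moreau} to bound the Gaussian measure of a self-dual cone, and they credit Nazarov with announcing their asymptotic estimate. Theirs is the closest argument to Lemma~\ref{lem:cone}. What we add is to put the velocity inside the convolution, so that the measure of the cone cancels and a bound on the speed remains. The GD part of Lemma~\ref{lem:sc} could also be pieced together from the identification of GD with a proximal point method, noted by \citet{bohm}, and the analysis of successive projections in \citet[Claim~2.8]{ddl}. We prove it directly. B\"ohm and Daniilidis also observed that such length bounds can be stated in terms of $\dist(x_0,X^*)$.

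Finally, we recall an informal announcement by S.~Bubeck of unpublished work with O.~Angel, T.~Merch\'an Rodr\'iguez and F.~Nazarov, according to which the maximal length of a self-contracted curve in the unit ball is exponential in $d$. We have not seen those proofs, and we claim no priority for the order $2^{\mathcal O(d)}$.

\subsection{Organization}
\begin{enumerate}
\item Section~\ref{sec:convex} states the two lemmas and the main theorem. Appendix~\ref{app:convex} proves them in full, without using any of the results cited above.
\item Section~\ref{sec:quad} and Appendix~\ref{app:quad} treat quadratic objectives. They are independent of the rest.
\end{enumerate}

\section{Path Length Under Convexity is $2^{\mathcal O(d)}$}
\label{sec:convex}

The objective enters the proof only through the distances from the moving point to its later positions and to the minimizers.

\begin{definition}[Self-contracted curve \citep{dls}]
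A curve $g:[0,\infty)\to\Real^d$ is self-contracted if $\norm{g(s)-g(r)}\le\norm{g(s)-g(t)}$ whenever $t\le r\le s$.
\end{definition}

\citet{gupta} verified this inequality for the GD iterates, and left open whether it holds on the segments between them. It does.

\begin{lemma}\label{lem:sc}
Let $g$ be either a GF curve of a quasiconvex $f$, or the GD polygon of a convex $f$ with $L$-Lipschitz gradients and $\eta\le1/L$. Then $g$ is self-contracted, and $\norm{g(t)-x^*}$ is nonincreasing in $t$ for every $x^*\in X^*$.
\end{lemma}

Call a closed convex cone $C\subseteq\Real^d$ \emph{acute} if $\inner{y,y'}\ge0$ for all $y,y'\in C$. Equivalently, $C$ is contained in its dual cone $C^*:=\{u:\inner{u,y}\ge0\text{ for all }y\in C\}$. Let $\varphi(u):=e^{-\pi\norm u^2}$, which is a probability density on $\Real^d$, and let $M_d:=\int\norm u\,\varphi(u)\,du$.

\begin{lemma}\label{lem:cone}
If $d\ge2$, $C\subseteq\Real^d$ is an acute cone and $v\in C$, then
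\[
\int_{C^*}\inner{u,v}\,\varphi(u)\,du\ \ge\ \frac{M_d}{K_d}\,\norm v .
\]
\end{lemma}

These two lemmas give the main result.

\begin{theorem}\label{thm:main}
If $f$ is quasiconvex, then GF converges and
\[
\zeta\le K_d\,\min\{\norm{x_0-x_\infty},\ \dist(x_0,X^*)\}.
\]
If $f$ is convex with $L$-Lipschitz gradients and $\eta\le1/L$, then GD converges and $\zeta_\eta$ obeys the same bound. Moreover, $K_d\le2^{2d\log d}$ for every $d\ge1$.
\end{theorem}

\begin{proof}[Proof sketch]
The chords from $g(t)$ to later points generate an acute cone $C_t$, which contains the velocity. A vector $u$ lies in $C_t^*$ exactly when $\inner{u,g}$ never again drops below its value at time $t$. The total progress of $\inner{u,g}$ at such times is at most its range. Averaging over $u$ and applying Lemma~\ref{lem:cone} turns this progress into length. The details are in Appendix~\ref{app:main}.
\end{proof}

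Since $2^{2d\log d}\le2^{4d\log d}\le2^{10d^2}$, Theorem~\ref{thm:main} contains all three parts of \citet[Theorem~15]{gupta} in every dimension. It also answers their question of whether a $2^{\mathcal O(d\log d)}$ bound holds for step-sizes of order $1/L$.

\section{Path Length for Convex Quadratic Objectives}
\label{sec:quad}

Let $f$ be a convex quadratic whose Hessian has nonzero eigenvalues $\sigma_1\ge\dots\ge\sigma_{d^+}>0$. Put $\kappa_j:=\sigma_j/\sigma_{j+1}$ and $\kappa:=\sigma_1/\sigma_{d^+}$. The next statement is Theorem~10 of \citet{gupta}, with $0.5$ in place of their constant $2.5$.

\begin{theorem}\label{thm:quad}
With the convention that terms with $\kappa_j=1$ vanish,
\[
\zeta\le\min\Big\{\sqrt{d^+},\ \ 1+\sum_{j=1}^{d^+-1}\kappa_j^{-1/(\kappa_j-1)}(1-1/\kappa_j),\ \ 1+0.5\sqrt{\log\kappa}\Big\}\,\dist(x_0,X^*).
\]
For $\eta\le1/\sigma_1$, we have $\zeta_\eta\le\dist(x_0,X^*)+\zeta$.
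\end{theorem}

The proof is in Appendix~\ref{app:quad}. The $\sqrt{d^+}$ bound, the comparison of GD with GF, and the treatment of very small and very large times follow the original. The main change is that one application of the Cauchy--Schwarz inequality in time replaces the dyadic decomposition of the spectrum. The new constant is close to the $0.45$ in the lower bound of \citet[Theorem~18]{gupta}.

\section{Discussion}

Once the GD iterates are joined by segments, descent and flow are instances of one geometric statement and satisfy the same bound. The exponential factor in that bound has a simple source: it is the cost $2^{d/2}\cdot3^{d/2}$ of rescaling two Gaussian integrals. We chose the estimates for brevity and did not optimize the base $\sqrt6$. We have not revisited the other results of \citet{gupta}, in particular their lower bounds.

\begin{thebibliography}{99}

\bibitem[B\"ohm and Daniilidis(2022)]{bohm}
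A.~B\"ohm and A.~Daniilidis. Ubiquitous algorithms in convex optimization generate self-contracted sequences. \emph{J. Convex Anal.}, 29:119--128, 2022.

\bibitem[Daniilidis et~al.(2010)]{dls}
A.~Daniilidis, O.~Ley, and S.~Sabourau. Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. \emph{J. Math. Pures Appl.}, 94:183--199, 2010.

\bibitem[Daniilidis et~al.(2013)]{ddl}
A.~Daniilidis, D.~Drusvyatskiy, and A.~S. Lewis. Orbits of geometric descent. arXiv:1312.0695, 2013.

\bibitem[Daniilidis et~al.(2015)]{dddl}
A.~Daniilidis, G.~David, E.~Durand-Cartagena, and A.~Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. \emph{J. Geom. Anal.}, 25:1211--1239, 2015.

\bibitem[Daniilidis et~al.(2019)]{ddd}
A.~Daniilidis, R.~Deville, and E.~Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. \emph{J. Optim. Theory Appl.}, 182:81--109, 2019.

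\bibitem[Gupta et~al.(2021)]{gupta}
C.~Gupta, S.~Balakrishnan, and A.~Ramdas. Path length bounds for gradient descent and flow. \emph{J. Mach. Learn. Res.}, 22(68):1--63, 2021. arXiv:1908.01089.

\bibitem[Hall et~al.(2026)]{hall}
A.~Hall, A.~Prymak, and C.~Sujsuntinukul. Exponential bounds for the spherical Blaschke--Lebesgue problem. arXiv:2606.30960, 2026.

\bibitem[Manselli and Pucci(1991)]{manselli}
P.~Manselli and C.~Pucci. Maximum length of steepest descent curves for quasi-convex functions. \emph{Geom. Dedicata}, 38:211--227, 1991.

\bibitem[Moreau(1962)]{moreau}
J.-J. Moreau. D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires. \emph{C. R. Acad. Sci. Paris}, 255:238--240, 1962.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Ohta(2020)]{ohta}
S.~Ohta. Self-contracted curves in CAT(0)-spaces and their rectifiability. \emph{J. Geom. Anal.}, 30:936--967, 2020.

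\bibitem[Oymak and Soltanolkotabi(2019)]{oymak}
S.~Oymak and M.~Soltanolkotabi. Overparameterized nonlinear learning: Gradient descent takes the shortest path? In \emph{International Conference on Machine Learning}, 2019.

\bibitem[Richt\'arik and Li(2026)]{richtarik}
P.~Richt\'arik and H.~Li. A sharper theory of ball-proximal optimization: Convergence and radius selection. arXiv:2609.35147, 2026.

\bibitem[Rogers and Shephard(1957)]{rogers}
C.~A. Rogers and G.~C. Shephard. The difference body of a convex body. \emph{Arch. Math.}, 8:220--233, 1957.

\bibitem[Stepanov and Teplitskaya(2017)]{stepanov}
E.~Stepanov and Y.~Teplitskaya. Self-contracted curves have finite length. \emph{J. London Math. Soc.}, 96:455--481, 2017.

\end{thebibliography}

\appendix

\section{Proofs of Results in Section~\ref{sec:convex}}
\label{app:convex}

\subsection{Proof of Lemma~\ref{lem:sc}}

The GF case is classical. The value $f(x_t)$ is nonincreasing, since its derivative is $-\norm{\nabla f(x_t)}^2$. So if $y$ is a minimizer, or $y=x_s$ with $s\ge t$, quasiconvexity gives $\frac{d}{dt}\norm{x_t-y}^2=2\inner{\nabla f(x_t),y-x_t}\le0$.

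For GD, write $x^+:=x-\eta\nabla f(x)$ and $F(x):=f(x)-\frac\eta2\norm{\nabla f(x)}^2$. For all $x,y,z$, convexity and LG give
\[
f(x)+\inner{\nabla f(x),z-x}\le f(z)\le f(y)+\inner{\nabla f(y),z-y}+\tfrac1{2\eta}\norm{z-y}^2=F(y)+\tfrac1{2\eta}\norm{z-y^+}^2 .
\]
Choosing $z=y^++\eta\nabla f(x)$, we obtain
\begin{equation}\label{eq:F}
\inner{\nabla f(x),\,y^+-x^+}\le F(y)-F(x),
\end{equation}
which is a rearrangement of a standard inequality \citep[Theorem~2.1.5]{nesterov}.

First take $y=x_k$. The left side of \eqref{eq:F} is $\eta\norm{\nabla f(x_{k+1})}^2$ for $x=x_{k+1}$, and it is zero for $x=x^*\in X^*$. Hence $F(x_k)$ is nonincreasing in $k$ and is at least $F(x^*)$. Now take $x=x_k$, and let $y$ be $x^*$ or $x_j$ with $j\ge k$. The right side of \eqref{eq:F} is nonpositive, so the convex set
\[
H_k:=\{w:\inner{x_{k+1}-x_k,\,w-x_{k+1}}\ge0\}
\]
contains $X^*$ and $x_{k+1},x_{k+2},\dots$. It therefore contains the whole polygon after time $k+1$. For $t\in(k,k+1)$ we have $\dot g(t)=x_{k+1}-x_k$. Thus $\frac d{dt}\norm{g(t)-w}^2=-2\inner{\dot g(t),w-g(t)}\le0$, both for $w\in H_k$ and for $w$ on the segment $[g(t),x_{k+1}]$. This covers all minimizers and all later points of $g$. \qed

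\subsection{Proof of Lemma~\ref{lem:cone}}

Write $D:=C^*$, $I:=\int_D\inner{u,v}\varphi(u)\,du$ and $J:=\int_D\varphi(u)\,du$.

Given $z\in\Real^d$, let $a$ be its nearest point in $C$ and let $b:=a-z$. Then $\inner{b,y-a}\ge0$ for all $y\in C$. Taking $y\in a+C$ shows that $b\in D$, and taking $y=0$ and $y=2a$ shows that $\inner{a,b}=0$. Since $C\subseteq D$, we have
\[
z=a-b,\qquad a,b\in D,\qquad \norm{a+b}^2=\norm a^2+\norm b^2=\norm z^2 .
\]
In particular, the convex cone $D$ spans $\Real^d$, so $J>0$. For any $u\in D$, the points $p:=u+a$ and $q:=u+b$ lie in $D$ and satisfy $p-q=z$. Both have nonnegative inner product with $v$. Hence
\[
\inner{p,v}\ge\inner{z,v}_+,\qquad
\norm p^2+\norm q^2=2\norm u^2+2\inner{u,a+b}+\norm z^2\le3\norm u^2+2\norm z^2 .
\]
In the double integral below, substitute $p=q+z$, and for each $z$ keep only the points $q=u+b$ with $u\in D$. This gives
\begin{equation}\label{eq:conv}
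IJ=\int_D\!\int_D\inner{p,v}\,\varphi(p)\varphi(q)\,dq\,dp\ \ge\ \int_{\Real^d}\inner{z,v}_+\,e^{-2\pi\norm z^2}dz\int_De^{-3\pi\norm u^2}du .
\end{equation}
The first factor on the right equals $2^{-(d+1)/2}\norm v/(2\pi)$. The second equals $3^{-d/2}J$, because $D$ is a cone. Cancelling $J$ and using $M_d^2\le\int\norm u^2\varphi(u)\,du=d/(2\pi)$, we get
\[
I\ \ge\ \frac{\norm v}{2\sqrt2\,\pi\,6^{d/2}}\ \ge\ \frac{M_d\,\norm v}{2\sqrt{\pi d}\;6^{d/2}} .
\]
This is the claim for $d\ge3$.

In the plane, an acute cone is a sector of angle at most $\pi/2$, possibly degenerate. After a rotation, $C\subseteq[0,\infty)^2\subseteq D$. Integrating over this quadrant gives $I\ge(v_1+v_2)/(4\pi)\ge\norm v/(4\pi)$, which is the claim because $M_2=1/2$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

Let $g$ be the curve in Lemma~\ref{lem:sc}. It is locally Lipschitz, and its length is $\zeta$ or $\zeta_\eta$. Let $x^*$ be a minimizer nearest to $x_0$. If $d=1$, Lemma~\ref{lem:sc} and continuity show that $g$ moves monotonically towards $x^*$ without passing it. Its length is then $|x_0-x_\infty|\le|x_0-x^*|$. So let $d\ge2$.

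\paragraph{The length bound.}
We show that if $g$ stays in a ball of radius $R$, then its length is at most $K_dR$. Place the origin at the center of the ball and fix $T>0$. For $t\le T$, let $C_t$ be the closed convex cone generated by the chords $g(s)-g(t)$ with $s\in[t,T]$. This cone is acute, because for $t\le r\le s$ self-contractedness gives
\[
2\inner{g(r)-g(t),\,g(s)-g(t)}=\norm{g(r)-g(t)}^2+\norm{g(s)-g(t)}^2-\norm{g(s)-g(r)}^2\ge0 .
\]
It contains $\dot g(t)$ at every $t<T$ where the derivative exists.

For $u\in\Real^d$, consider the nondecreasing function
\[
m_u(t):=\min_{s\in[t,T]}\inner{u,g(s)} .
\]
We have $m_u(t)\le\inner{u,g(t)}$, with equality exactly when $u\in C_t^*$. Both sides are differentiable at almost every $t\in(0,T)$. If they are equal at such a $t$, their difference has a minimum there, so their derivatives agree. Since $m_u'\ge0$ elsewhere,
\[
\int_0^T\mathbf 1\{u\in C_t^*\}\,\inner{u,\dot g(t)}\,dt\ \le\ \int_0^Tm_u'(t)\,dt\ \le\ m_u(T)-m_u(0)\ \le\ \inner{u,g(T)}+R\norm u .
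\]
The integrand on the left is nonnegative. It is measurable in $(t,u)$, since $m_u(t)$ is jointly continuous. Integrate against $\varphi(u)\,du$. The term $\inner{u,g(T)}$ integrates to zero, so Lemma~\ref{lem:cone} and Tonelli's theorem give
\[
\frac{M_d}{K_d}\int_0^T\norm{\dot g(t)}\,dt\ \le\ \int_0^T\!\!\int_{C_t^*}\inner{u,\dot g(t)}\,\varphi(u)\,du\,dt\ \le\ M_dR .
\]
Letting $T\to\infty$ bounds the length by $K_dR$.

\paragraph{The choice of ball.}
By Lemma~\ref{lem:sc}, we may take the center $x^*$ and $R=\dist(x_0,X^*)$. The length is therefore finite, and $x_\infty$ exists. Letting $s\to\infty$ in $\norm{g(s)-g(t)}\le\norm{g(s)-g(0)}$ shows that we may also take the center $x_\infty$ and $R=\norm{x_0-x_\infty}$.

\paragraph{The constants.}
We have $K_1=1$, $K_2<6.3<2^{4\log2}\approx6.83$, and $K_3<91<2^{6\log3}\approx96.4$. For $d\ge3$, passing from $d$ to $d+1$ multiplies $K_d$ by at most $\sqrt8$, and multiplies $2^{2d\log d}$ by at least $4$. Hence $K_d\le2^{2d\log d}$ for all $d$. \qed

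\section{Proof of Theorem~\ref{thm:quad}}
\label{app:quad}

Let $x^*$ be the minimizer nearest to $x_0$ and let $R:=\norm{x_0-x^*}$. The vector $x_0-x^*$ is orthogonal to the kernel of the Hessian. Let $\alpha_1,\dots,\alpha_{d^+}$ be its coordinates along orthonormal eigenvectors for $\sigma_1,\dots,\sigma_{d^+}$, so that $\sum_i\alpha_i^2=R^2$. The speed of GF is
\[
s(t)=\Big(\sum_i\alpha_i^2\,h_i(t)^2\Big)^{1/2},\qquad h_i(t):=\sigma_ie^{-\sigma_it},
\]
and each $h_i$ integrates to $1$ over $[0,\infty)$. The first bound follows from $s\le\sum_i|\alpha_i|h_i$ and $\sum_i|\alpha_i|\le\sqrt{d^+}R$.

For the second bound, integrate
\[
s\le R\max_ih_i\le R\Big(h_1+\sum_{j<d^+}(h_{j+1}-h_j)_+\Big).
\]
If $\kappa_j>1$, then $h_{j+1}>h_j$ exactly after time $t_j:=\log\kappa_j/(\sigma_j-\sigma_{j+1})$. So the $j$th term of the sum has integral $e^{-\sigma_{j+1}t_j}-e^{-\sigma_jt_j}=\kappa_j^{-1/(\kappa_j-1)}(1-1/\kappa_j)$.

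For the third bound, note that $\sigma e^{-\sigma t}$ increases in $\sigma$ up to $\sigma=1/t$ and decreases afterwards. Thus $s\le Rh_1$ on $[0,1/\sigma_1]$ and $s\le Rh_{d^+}$ on $[1/\sigma_{d^+},\infty)$. These two intervals contribute at most $(1-1/e)R+R/e=R$. Since $\int_0^\infty t\,h_i(t)^2\,dt=1/4$ for every $i$, the remaining interval contributes
\[
\int_{1/\sigma_1}^{1/\sigma_{d^+}}s(t)\,dt\ \le\ \Big(\int_{1/\sigma_1}^{1/\sigma_{d^+}}\frac{dt}t\Big)^{1/2}\Big(\int_0^\infty t\,s(t)^2\,dt\Big)^{1/2}=\frac R2\sqrt{\log\kappa}.
\]

For GD, $\norm{x_{k+1}-x_k}^2=\eta^2\sum_i\alpha_i^2\sigma_i^2(1-\eta\sigma_i)^{2k}\le\eta^2s(k\eta)^2$, because $0\le1-\eta\sigma_i\le e^{-\eta\sigma_i}$. As $s$ is nonincreasing, $\zeta_\eta\le\eta s(0)+\int_0^\infty s(t)\,dt\le R+\zeta$. \qed

\end{document}
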